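# THE OPTIMAL RATE OF TESTING LINEARITY OF A MEDIAN REGRESSION FROM ROUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how well linearity of a conditional median can be tested when the dependent variable is rounded to a multiple of $\delta$ and the errors have heteroskedasticity of unknown form. We assume that the $d$ regressors have a density bounded above and below on a cube, and that the alternatives have unknown Hölder smoothness $s>d/4$. The error distribution functions have $q$ derivatives with a known bound and increase at least linearly near the median. When the slope of the regression is bounded away from zero, the optimal adaptive rate of testing in $L_2$ is

$$\max\left\{\bar n^{-2s/(4s+d)},\ (\delta^q/\bar n)^{2s/(6s+d)},\ \delta^{\max(s,q)}\right\},\qquad \bar n=n/\sqrt{\log\log n}.$$

We construct a test that attains this rate and controls size in finite samples. For $q=1$, size control requires only independent errors with zero medians. In the binary response model with a median restriction, bounded coefficients and an additional continuous regressor with sufficiently wide support, the optimal rate is $\bar n^{-2s/(6s+d)}$.

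## 1. INTRODUCTION

This paper studies tests of a linear median-regression model whose dependent variable has been rounded. We find how much rounding can be tolerated without loss in the rate of testing, and what the optimal rate becomes when there is more. The model is

$$Y_i=m(X_i)+\varepsilon_i,\qquad Z_i=\delta\lceil Y_i/\delta\rceil;\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in[0,1]^d$ and $m$ is unknown. Given the design, the $\varepsilon_i$'s are independent and have median zero, but their distributions may differ. Only $(X_i,Z_i)$ is observed. The unit $\delta\in(0,1]$ is known and may depend on $n$. We call its multiples *cut points*. Rounding to the nearest multiple is covered by a shift of the intercept. The null hypothesis, $H_0$, is that $m$ belongs to the set $\mathcal L$ of linear functions $\ell(x)=\beta_0+\sum_{k=1}^d\beta_kx_k$.

When $Y_i$ is observed, Horowitz and Spokoiny (2002) (hereinafter HS) test $H_0$ by smoothing the signs of the residuals at many bandwidths. Their rate, $\bar n^{-2s/(4s+d)}$, is the rate of Ingster (1993) with the adaptation penalty of Spokoiny (1996). HS assume continuously distributed responses. They apply their test to wages from the Current Population Survey, where earnings reports are known to be rounded (Schweitzer and Severance-Lossin 1996). Rounding matters for such a test. If $F_i$ is the distribution function of $\varepsilon_i$, then the centered sign $1[Z_i\le m(X_i)]-1/2$ has mean

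$$F_i\big[\delta\lfloor m(X_i)/\delta\rfloor-m(X_i)\big]-1/2 .$$

This is a sawtooth with height of order $\delta$, even if $H_0$ is true.

If $F_i$ has $q$ bounded derivatives, interpolation between cut points reduces the bias to order $\delta^q$. One could treat what remains as bounded misspecification, as in tolerant testing (Kania et al. 2025), and give up on departures smaller than $\delta^q$. We show that much smaller departures can be detected. Under the conditions of Section 3, for alternatives with smoothness $s>d/4$ and slope at least $b\in[0,1]$, the optimal adaptive rate is

$$r_n(s)=\max\left\{\bar n^{-2s/(4s+d)},\ \left(\frac{\delta^q}{\bar n}\right)^{2s/(6s+d)},\ \min\left[\delta^q,\left(\frac{\delta}{b}\right)^s\right]\right\},\tag{1.2}$$

where $\delta/0=\infty$.

The reason is that the bias vanishes wherever the median crosses a cut point. At resolution $a$, a fraction

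$$p(a)=\min(1,a/\delta^q)\tag{1.3}$$

of the observations is close enough to a crossing to be used. The effective sample size therefore depends on the size of the departure being sought. The larger of the first two terms in (1.2) solves $\bar n\,p(r)\,r^{2+d/(2s)}=1$. The third term is the size of a smooth departure that fits between successive crossings.

Nonparametric lack-of-fit tests for quantile regression, such as those of Zheng (1998), HS, and Maistre et al. (2017), use exact responses. Work on coarsened responses has mainly addressed the coefficients. Manski (1985), Lee (1992), Machado and Santos Silva (2005), and Beresteanu and Sasaki (2017) treat binary, ordered, count and interval data, respectively. The sign inequalities that we use come from this literature, and for $q=2$ our interpolation is an averaged form of jittering. The concentration of information near a threshold underlies the cube-root asymptotics of Kim and Pollard (1990). Tang et al. (2012) find a phase transition in the grid spacing for estimation from current status data. We know of no earlier determination of the optimal rate of testing in (1.1).

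We obtain finite-sample validity by inverting tests based on signs, following Chernozhukov et al. (2009) and Rosen and Ura (2020). Our null hypothesis implies conditional moment inequalities, for which Armstrong and Chan (2016) and Chetverikov (2018) give adaptive supremum tests. Those tests target the largest local violation, whereas (1.2) requires pooling many violations that are individually undetectable. For a single inequality, pooling gains at most logarithmic factors (Juditsky and Nemirovski 2002). Here the inequalities come in opposite pairs, and we pool the *products* of the paired moments.

Section 2 constructs the test, and Section 3 gives its properties and the lower bounds. Section 4 treats binary responses. Section 5 concludes. All proofs are in Section 6.

## 2. THE TEST

Section 2.1 defines the statistic, and Section 2.2 gives its critical value. The user chooses an integer $q\ge1$. If $q\ge2$, the user also supplies a bound $C_F$ on the derivatives of the $F_i$'s. The smoothness condition of HS corresponds to $q=2$.

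### 2.1 The Test Statistic

We first construct upper and lower substitutes for $1(Y_i\le y)-1/2$. For real $y$, define

$$y_+=\delta\lceil y/\delta\rceil,\qquad y_-=\delta\lfloor y/\delta\rfloor,\qquad v_\pm(y)=|y-y_\pm|/\delta .$$

Let $w_0,\dots,w_{q-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,q-1$. Set $\kappa=0$ if $q=1$ and $\kappa=C_F$ otherwise. Define

$$\xi_i^\pm(y)=\sum_{k=0}^{q-1}w_k[v_\pm(y)]\,1(Z_i\le y_\pm\mp k\delta)-\frac12\pm\kappa\,v_\pm(y)\,\delta^q .\tag{2.1}$$

For $q=1$ this is simply $1(Z_i\le y_\pm)-1/2$. The mean of $\xi_i^+(y)$ is at least that of $1(Y_i\le y)-1/2$, and the mean of $\xi_i^-(y)$ is at most that. Each bias is $O[v_\pm(y)\delta^q]$.

Let $\mathcal H=\{2^{-k}:\ 2^{-k}\ge1/n,\ k=0,1,\dots\}$. Take a resolution $a\in\mathcal H$, a bandwidth $h\in\mathcal H$, and a candidate $\ell\in\mathcal L$. Obtain $\ell^a$ by rounding each coefficient of $\ell$ to the nearest multiple of $a/(d+1)$. Then $|\ell^a-\ell|\le a/2$ on $[0,1]^d$.

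Let $\mathcal Q_h$ be the partition of $[0,1]^d$ into cubes of side $h$. For $Q\in\mathcal Q_h$, retain the observations whose bias is $O(a)$:

$$I_Q^+=\{i\text{ even}:\ X_i\in Q,\ v_+[\ell^a(X_i)+a]\le p(a)\},$$

$$I_Q^-=\{i\text{ odd}:\ X_i\in Q,\ v_-[\ell^a(X_i)-a]\le p(a)\}.$$

Let $S^\pm$ be the vector with components

$$S_Q^\pm=|I_Q^\pm|^{-1/2}\sum_{i\in I_Q^\pm}\xi_i^\pm[\ell^a(X_i)\pm a],$$

where $S_Q^\pm=0$ if $I_Q^\pm$ is empty.

If $m=\ell$, then $S_Q^+$ has a non-negative mean and $S_Q^-$ has a non-positive mean in every cube. If $\ell-m$ is much larger than $a$ on $Q$, both means are positive. If it is much smaller than $-a$, both are negative. Evidence against $\ell$ is therefore a positive inner product of $S^+$ and $S^-$. With $\|\cdot\|$ the Euclidean norm, we measure this by

$$T_{a,h}(\ell)=\|S^++S^-\|-\|S^+-S^-\|.\tag{2.2}$$

Unlike the inner product itself, (2.2) has fluctuations of bounded size whatever the means are.

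A crude screen removes very distant candidates. For $Q\in\mathcal Q_{1/4}$, let $n_Q$ be the number of design points in $Q$. Let $\hat{\mathcal L}$ be the set of $\ell\in\mathcal L$ such that, for every $Q\in\mathcal Q_{1/4}$, neither

$$\#\{i:X_i\in Q,\ Z_i<\inf_Q\ell\}\quad\text{nor}\quad\#\{i:X_i\in Q,\ Z_i-\delta\ge\sup_Q\ell\}$$

exceeds $n_Q/2+[(n/2)\log(4^{d+1}/\alpha)]^{1/2}$. Here $\alpha\in(0,1)$ is the nominal level. The test statistic is

$$T=\inf_{\ell\in\hat{\mathcal L}}\ \max_{a,h\in\mathcal H}T_{a,h}(\ell),$$

with $T=\infty$ if $\hat{\mathcal L}$ is empty.

### 2.2 Obtaining the Critical Value

Define $\Lambda=\max_{0\le v\le1}\sum_k|w_k(v)|$, which equals 1 if $q\le2$. We reject $H_0$ if $T$ exceeds

$$t_\alpha=6\Lambda\left\{2+\left[\log(16|\mathcal H|^2/\alpha)\right]^{1/2}\right\}.\tag{2.3}$$

This value comes from a concentration inequality and is conservative. It is $O(\sqrt{\log\log n})$.

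## 3. THE MAIN RESULTS

Section 3.1 lists the assumptions. Section 3.2 treats size, Sections 3.3 and 3.4 treat power, and Section 3.5 shows that the rate (1.2) cannot be improved.

### 3.1 Assumptions

Let $F_i$ be the distribution function of $\varepsilon_i$ given $X_1,\dots,X_n$. It may depend on $i$, $n$ and the design in any way.

**Assumption 1** (Observations): Given the design, the $\varepsilon_i$'s are independent, and $F_i(0-)\le1/2\le F_i(0)$.

**Assumption 2** (Smoothness): Each $F_i$ has $q$ continuous derivatives, and $|F_i^{(k)}|\le C_F$ for $k=1,\dots,q$.

**Assumption 3** (Non-degeneracy): For some $c_F>0$, $|F_i(u)-1/2|\ge c_F\min(|u|,1)$ for all $i$ and $u$.

**Assumption 4** (Design): The $X_i$'s are a random sample from a density on $[0,1]^d$ with values in $[1/C_X,C_X]$.

### 3.2 Behavior of the Test under the Null Hypothesis

**Theorem 1:** *Let $H_0$ and Assumption 1 hold. If $q\ge2$, let Assumption 2 hold as well. Then for every $n$, every $\delta$ and every design,*

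$$P(T>t_\alpha\mid X_1,\dots,X_n)\le\alpha .$$

For $q=1$ the errors may have atoms, and the coefficients need not be identified.

### 3.3 Power against a Sequence of Local Alternatives

Write $\lambda_n=\log\log n$.

**Theorem 2:** *Let Assumptions 1–4 hold, and let $\delta\to0$. Let $m=\ell_0+\rho_ng$, where $\ell_0\in\mathcal L$ is not constant, $g\notin\mathcal L$ is Hölder continuous, and $\rho_n\to0$. There is a $C^*<\infty$ such that $P(T>t_\alpha)\to1$ whenever*

$$\rho_n\ge C^*\max\left\{(\lambda_n/n)^{1/2},\ (\delta^q\lambda_n/n)^{1/3}\right\}.$$

The first term is the rate that HS obtain against such alternatives with exact responses.

### 3.4 Power against Smooth Alternatives

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the $L_2$ and supremum norms on $[0,1]^d$. Let $\ell_m$ be the $L_2$ projection of $m$ on $\mathcal L$, and define $\rho(m)=\|m-\ell_m\|_2$. The slope of $\ell\in\mathcal L$ is $\sigma(\ell)=\max_{1\le k\le d}|\beta_k|$. For $s>0$ and $k=\lceil s\rceil-1$, define the Hölder norm

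$$\|g\|_{H,s}=\max_{|j|\le k}\|D^jg\|_\infty+\max_{|j|=k}\ \sup_{x\ne x'}\frac{|D^jg(x)-D^jg(x')|}{\|x-x'\|^{s-k}} .$$

Fix $L\ge3$. Let $B(s,b,r)$ be the class of models (1.1) that satisfy Assumptions 1–4 and

$$\|\ell_m\|_\infty\le L,\qquad\|m-\ell_m\|_{H,s}\le L,\qquad\sigma(\ell_m)\ge b,\qquad\rho(m)\ge r .$$

An infimum of probabilities over an empty class is taken to be 1. The test does not use $s$, $b$ or $L$.

**Theorem 3:** *Let $s>d/4$. There is a $C_a<\infty$ such that, for all sequences $\delta\in(0,1]$ and $b\in[0,1]$,*

$$\lim_{n\to\infty}\ \inf_{B(s,\,b,\,C_ar_n(s))}P(T>t_\alpha)=1 .$$

### 3.5 Optimality of the Rate

Let $\Phi$ be the standard normal distribution function. Say that a sequence of tests $\phi_n$ based on $\{X_i,Z_i\}$ has *normal level $\alpha$* if $\limsup_n\sup E\phi_n\le\alpha$, where the supremum is over linear $m$ with $\|m\|_\infty\le3$, the design is uniform, and the errors are $N(0,1)$. This is much weaker than the property in Theorem 1. Let $\tilde r_n(s)$ be (1.2) with $n$ in place of $\bar n$.

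**Theorem 4:** *Let $c_F\le1/6$ and $C_F>\max_{1\le k\le q}\sup_u|\Phi^{(k)}(u)|$. The following statements hold for all sequences $\delta\in(0,1]$ and $b\in[0,1]$ and all tests of normal level $\alpha$, with constants $c_a$ that do not depend on these.*

*(i) For each $s>d/4$ and $\nu>0$, there is a $c_a>0$ such that*

$$\limsup_{n\to\infty}\ \inf_{B(s,\,b,\,c_a\tilde r_n(s))}E\phi_n\le\alpha+\nu .$$

*(ii) For $d/4<s_1<s_2$, there is a $c_a>0$ such that*

$$\limsup_{n\to\infty}\ \inf_{s_1\le s\le s_2}\ \inf_{B(s,\,b,\,c_ar_n(s))}E\phi_n\le\alpha .$$

The conditions on $c_F$ and $C_F$ ensure that small perturbations of $\Phi$ are admissible. Part (i) shows that the powers of $n$ and $\delta$ in (1.2) are optimal even if $s$ is known. Part (ii) shows that the iterated logarithm is needed for adaptation. The alternatives in the proof have slopes in $[b,b+\delta]$. Those that produce the third term of (1.2) have symmetric, identically distributed errors.

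The second term of (1.2) is a weighted geometric mean of the first term and $\delta^q$. It follows that **rounding leaves the optimal adaptive rate unchanged if and only if $\delta^q=O(\bar n^{-2s/(4s+d)})$.** If $b>0$ is fixed and $s>q$, there are three regimes.

| Rounding unit | Optimal adaptive rate |
|---|---|
| $\delta\le\bar n^{-2s/[q(4s+d)]}$ | $\bar n^{-2s/(4s+d)}$ |
| $\bar n^{-2s/[q(4s+d)]}\le\delta\le\bar n^{-2/(6s+d-2q)}$ | $(\delta^q/\bar n)^{2s/(6s+d)}$ |
| $\delta\ge\bar n^{-2/(6s+d-2q)}$ | $\delta^s$ |

For example, let $d=q=1$ and $s=2$, and ignore iterated logarithms. With $\delta=n^{-2/11}$, departures of size $n^{-4/11}$ are detectable, which is the square of the rounding unit. With exact responses the rate is $n^{-4/9}$. If instead $s\le q$ or $b=0$, the optimal rate is $\max\{\bar n^{-2s/(4s+d)},\delta^q\}$.

## 4. BINARY RESPONSES

The coarsest response records only the side of a single threshold on which $Y_i$ falls. Suppose that we observe $X_i$, a scalar $W_i$, and

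$$D_i=1[m(X_i)+\varepsilon_i\le W_i].\tag{4.1}$$

If $m$ is linear, this is the model of Manski (1985) with the coefficient of $W_i$ normalized. The hypothesis is that the boundary between the regions where each response is more likely is a hyperplane. Gayraud and Tsybakov (2002) test hypotheses about contours across which an image jumps. In (4.1), the response probability passes through $1/2$ continuously.

The design now consists of the pairs $(X_i,W_i)$, so $F_i$ may depend on $W_i$. The null hypothesis is that $m\in\mathcal L$ and $\|m\|_\infty\le L$, where $L$ is known. Assumption 4 is replaced by the following.

**Assumption 4′:** The pairs $(X_i,W_i)$ are a random sample from a density with values in $[1/C_X,C_X]$ on $[0,1]^d\times[-L-3,L+3]$.

To modify the test, let $I_Q^+$ contain the even, and $I_Q^-$ the odd, indices such that

$$X_i\in Q,\qquad a\le\pm[W_i-\ell^a(X_i)]\le2a .$$

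Replace $\xi_i^\pm$ by $D_i-1/2$, set $\Lambda=1$, and replace $\hat{\mathcal L}$ by $\{\ell\in\mathcal L:\|\ell\|_\infty\le L\}$.

**Theorem 5:** *In model (4.1), the modified test has conditional size at most $\alpha$ under Assumption 1. With Assumption 4′ in place of Assumption 4, Theorems 3 and 4 hold with $b=0$ and*

$$r_n(s)=\bar n^{-2s/(6s+d)},\qquad\tilde r_n(s)=n^{-2s/(6s+d)} .$$

*In the definition of normal level, the design is uniform on $[0,1]^d\times[-L-3,L+3]$.*

This rate does not depend on $q$. The alternatives in the lower bound are heteroskedastic probit models.

## 5. CONCLUSIONS

We have found the optimal rate of testing linearity of a conditional median from rounded responses, for Hölder alternatives with $s>d/4$ and heteroskedasticity of unknown form. Fine rounding costs nothing. Under coarser rounding, the observations whose conditional medians are near cut points suffice to attain the optimal rate. If the regression is sloped and $s>q$, they reveal departures much smaller than the worst-case interpolation bias.

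The results concern rates, and no numerical experiments are reported. The critical value (2.3) would need sharper calibration to be useful in moderate samples. We have not determined the optimal rate when the errors are known to be identically distributed.

## 6. MATHEMATICAL APPENDIX

Let $P_X$ and $E_X$ denote probability and expectation given the design. The letters $c$ and $C$ denote positive constants that depend only on $d,q,\alpha,L,C_F,c_F,C_X$ and $s$ (or $s_1,s_2$). All $o(1)$ terms are uniform in $\delta$, $b$ and the model. We use the following elementary fact twice.

**(F)** If a set has period $\delta$ and fills a fraction $p$ of each period, then it fills a fraction between $p/2$ and $2p$ of any interval of length at least $\delta$.

### 6.1 Properties of the Statistics $T_{a,h}$

**Lemma 1:** *Define*

$$e_i^\pm(y)=\pm\{E_X\xi_i^\pm(y)-F_i[y-m(X_i)]+1/2\}.$$

*If $q=1$ or Assumption 2 holds, then $e_i^\pm(y)\ge0$. If Assumption 2 holds, then $e_i^\pm(y)\le2C_Fv_\pm(y)\delta^q$.*

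**Proof:** At a cut point $z$, $1(Z_i\le z)=1(Y_i\le z)$. Hence the mean of the sum in (2.1) is the value at $v=v_\pm(y)$ of the polynomial that interpolates $v\mapsto F_i[y_\pm\mp v\delta-m(X_i)]$ at $0,\dots,q-1$. Under Assumption 2, the interpolation error is at most

$$\frac{C_F\delta^q}{q!}\prod_{k=0}^{q-1}|v-k|\le C_Fv\delta^q .$$

This gives the upper bound for all $q$ and the lower bound for $q\ge2$. For $q=1$, the lower bound follows from monotonicity of $F_i$. Q.E.D.

For fixed $(a,h,\ell)$, let $\mu^\pm=E_XS^\pm$, and let $V$ be the sum of the conditional variances of all components of $S^+$ and $S^-$. Define

$$\theta=\left(V+\|\mu^++\mu^-\|^2\right)^{1/2}-\left(V+\|\mu^+-\mu^-\|^2\right)^{1/2}.\tag{6.1}$$

Thus $\theta$ equals $4\langle\mu^+,\mu^-\rangle$ divided by the sum of the two square roots whenever that sum is positive.

**Lemma 2:** *Under Assumption 1, $V\le\Lambda^2h^{-d}$, and for all $z>0$,*

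$$P_X\left[|T_{a,h}(\ell)-\theta|>3\Lambda(4+z)\right]\le8e^{-z^2/4}.$$

**Proof:** We use Talagrand's inequality (Ledoux 2001, Corollary 4.10). It states that a convex, 1-Lipschitz function of independent $[0,1]$-valued variables differs from its median by $z$ or more with probability at most $4e^{-z^2/4}$.

The sets $I_Q^\pm$ are disjoint and are determined by the design. The summands $\xi_i^\pm$ are therefore conditionally independent, and each ranges over an interval of length at most $\Lambda$. This gives the bound on $V$.

Let $f$ be either of $\|S^+\pm S^-\|$. It is the norm of a linear image of the summands, under a matrix whose rows have disjoint supports and norms at most $\sqrt2$. So $f$ is convex and $\sqrt2$-Lipschitz. If $f_0$ is its median, then

$$P_X(|f-f_0|\ge\sqrt2\Lambda z)\le4e^{-z^2/4}.$$

Integration gives $E_X(f-f_0)^2\le32\Lambda^2$, so $|(E_Xf^2)^{1/2}-f_0|\le4\sqrt2\Lambda$. By independence, $E_Xf^2=V+\|\mu^+\pm\mu^-\|^2$. Combine the two choices of sign and use $2\sqrt2<3$. Q.E.D.

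### 6.2 Proof of Theorem 1

Take $\ell=m$. The events counted in the screen imply $\varepsilon_i<0$ and $\varepsilon_i>0$, respectively, so each has probability at most $1/2$. Hoeffding's inequality gives

$$P_X(m\notin\hat{\mathcal L})\le2\cdot4^d\cdot\alpha/4^{d+1}=\alpha/2 .$$

Next, $m^a-a<m<m^a+a$. Assumption 1 and Lemma 1 therefore give $\mu_Q^+\ge0\ge\mu_Q^-$ for all $Q$, and so $\theta\le0$. Lemma 2 with $z=2[\log(16|\mathcal H|^2/\alpha)]^{1/2}$ yields

$$P_X[T_{a,h}(m)>t_\alpha]\le\alpha/(2|\mathcal H|^2).$$

Sum over $(a,h)$. Q.E.D.

### 6.3 Sufficient Conditions for Rejection

In this section $s>0$, and the model belongs to $B(s,0,0)$. In particular, $\|m\|_\infty\le2L$. Write $L_m=\|m-\ell_m\|_{H,s}$.

**Proposition 1:** *There is a constant $K$ with the following property. Fix $\gamma>0$, and let the non-random pair $a,h\in\mathcal H$ satisfy*

$$h\le1/K,\qquad np(a)a^2\ge\max\left(\lambda_n,\ \lambda_n^{1/2}h^{-d/2}\right),\qquad np(a)h^d\ge n^\gamma.\tag{6.2}$$

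*Then with probability $1-o(1)$, uniformly in such pairs, $T_{a,h}(\ell)\ge2t_\alpha$ for every $\ell\in\mathcal L$ that satisfies*

$$\|\ell\|_\infty\le4L+4,\qquad\|\ell-m\|_2\ge K\max(a,L_mh^s),\tag{6.3}$$

*and*

$$a\ge\delta^q\quad\text{or}\quad h\,\sigma(\ell^a)\ge\delta.\tag{6.4}$$

Two lemmas precede the proof. The first justifies the bound on $\|\ell\|_\infty$ in (6.3).

**Lemma 3:** *With probability $1-o(1)$, every $\ell\in\hat{\mathcal L}$ satisfies $\|\ell\|_\infty\le4L+4$.*

**Proof:** Put $A=2L+2$. By Assumption 3 and $\delta\le1$, each of the events $Z_i<A$ and $Z_i-\delta>-A$ has conditional probability at least $1/2+c_F$. With probability $1-o(1)$, $n_Q\ge cn$ for all $Q\in\mathcal Q_{1/4}$, and both events occur more than $(1+c_F)n_Q/2$ times in each $Q$. For large $n$, every $\ell\in\hat{\mathcal L}$ then has $\inf_Q\ell<A$ and $\sup_Q\ell>-A$ for all $Q$.

Let $u$ and $u'$ be the maximum and minimum of $\ell$ on $[0,1]^d$. The corner cubes at which these are attained give $3u+u'<4A$ and $3u'+u>-4A$. Hence $u<2A$ and $u'>-2A$. Q.E.D.

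The second lemma shows that a smooth function varies little within cubes, in mean square. The polynomial argument is of the kind used for piecewise constant tests by Ingster (1993) and Arias-Castro et al. (2018).

**Lemma 4:** *Let $g=\ell-m$ with $\ell\in\mathcal L$, and let $o_Q=\sup_Qg-\inf_Qg$. If $M\ge1$ is a power of 2 and $Mh\le1$, then*

$$\sum_{Q\in\mathcal Q_h}h^do_Q^2\le C\left[M^{-2}\|g\|_2^2+L_m^2(Mh)^{2s}\right].$$

**Proof:** On each $Q'\in\mathcal Q_{Mh}$, Taylor's theorem gives a polynomial $P$ of degree at most $\lceil s\rceil$ with $|g-P|\le CL_m(Mh)^s$. By equivalence of norms on polynomials and rescaling,

$$\sup_{Q'}\|\nabla P\|^2\le C(Mh)^{-2-d}\int_{Q'}P^2 .$$

Also, $\int_{Q'}P^2\le2\int_{Q'}g^2+CL_m^2(Mh)^{2s+d}$. So for each $Q\subset Q'$,

$$o_Q^2\le CM^{-2}(Mh)^{-d}\int_{Q'}g^2+CL_m^2(Mh)^{2s}.$$

Multiply by $h^d$ and sum. Q.E.D.

**Proof of Proposition 1:** Write $p=p(a)$, $N=nph^d$, $g=\ell^a-m$ and $R=\|g\|_2$. Take $K\ge2$. Then (6.3) gives

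$$\|g\|_\infty\le6L+5,\qquad R\ge(K/2)\max(a,L_mh^s).$$

The statistic depends on $\ell$ only through $\ell^a$, which takes at most $Cn^{d+1}$ values.

*Step 1: the numbers of retained observations.* The set $\{x\in Q:v_\pm[\ell^a(x)\pm a]\le p\}$ has volume between $ph^d/2$ and $2ph^d$. If $a\ge\delta^q$, this holds because the set is all of $Q$. Otherwise it follows from (6.4) and (F), applied along the coordinate in which $\ell^a$ is steepest.

Thus $|I_Q^\pm|$ is binomial with mean between $cN$ and $CN$. Since $N\ge n^\gamma$, Chernoff's bound shows that with probability $1-o(1)$,

$$cN\le|I_Q^\pm|\le CN\tag{6.5}$$

for all $Q$ and all $\ell^a$ under consideration. Condition on such a design.

*Step 2: the size of $\theta$.* Let $g_Q$ be the average of $g$ over $Q$. For $i\in I_Q^\pm$, Lemma 1 and $p\delta^q\le a$ give

$$\left|E_X\xi_i^\pm[\ell^a(X_i)\pm a]-[F_i(g_Q)-1/2]\right|\le C_F(o_Q+3a).\tag{6.6}$$

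Because $g$ is bounded, Assumptions 1–3 give $F_i(g_Q)-1/2=f_ig_Q$ with $c\le f_i\le C_F$. Therefore

$$\mu_Q^\pm=|I_Q^\pm|^{1/2}(f_Q^\pm g_Q+u_Q^\pm),\qquad c\le f_Q^\pm\le C_F,\qquad|u_Q^\pm|\le C_F(o_Q+3a).$$

By (6.5) and the arithmetic-geometric mean inequality,

$$\mu_Q^+\mu_Q^-\ge N\left[cg_Q^2-C(o_Q^2+a^2)\right],\qquad(\mu_Q^\pm)^2\le CN(g_Q^2+o_Q^2+a^2).$$

Moreover,

$$R^2-\sum_Qh^do_Q^2\le\sum_Qh^dg_Q^2\le R^2 .$$

For $M\le K$, Lemma 4 gives

$$\sum_Qh^d(o_Q^2+a^2)\le C(M^{-2}+M^{2s}K^{-2})R^2 .$$

Choose $M$ large and then $K$ large. Summing over $Q$ yields $\langle\mu^+,\mu^-\rangle\ge cnpR^2$ and $\|\mu^\pm\|^2\le CnpR^2$. It follows from (6.1), the bound on $V$, (6.2) and $R\ge a$ that

$$\theta\ge c\min\left\{npR^2h^{d/2},\ (np)^{1/2}R\right\}\ge c\,(R/a)\lambda_n^{1/2}.\tag{6.7}$$

The constant in (6.7) does not change if $K$ is increased.

*Step 3: uniformity in $\ell$.* We have $t_\alpha\le C\lambda_n^{1/2}$ and $R/a\ge K/2$. For large $K$, Lemma 2 and (6.7) therefore give

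$$P_X[T_{a,h}(\ell)<2t_\alpha]\le8\exp[-c(R/a)^2\lambda_n].$$

The $L_2$ norm on $\mathcal L$ is equivalent to the norm of the coefficient vector. So at most $Ck^{d+1}$ values of $\ell^a$ have $k\le R/a<k+1$. The total probability of failure is at most

$$C\sum_{k\ge1}k^{d+1}\exp(-ck^2\lambda_n)=o(1).$$

Q.E.D.

### 6.4 Proofs of Theorems 2 and 3

In both proofs we work on the event of Lemma 3. For $u>0$, let $[u]$ denote the integer power of 2 in $[u,2u)$.

**Proof of Theorem 2:** Choose $s$ and $L$ so that the model is in $B(s,0,0)$ for large $n$. Fix a power of 2, $h\le1/K$, such that $K\|g-\ell_g\|_{H,s}h^s\le\rho(g)$. Then every $\ell\in\mathcal L$ satisfies

$$\|\ell-m\|_2\ge\rho_n\rho(g)\ge KL_mh^s .$$

Let $\tau$ be the maximum in the statement of the theorem, so that $np(\tau)\tau^2=\lambda_n$. Put $a_1=[\tau]$ and $a_2=[\max(\tau,\delta^q)]$. For large $n$, both $(a_1,h)$ and $(a_2,h)$ belong to $\mathcal H^2$ and satisfy (6.2) with $\gamma=1/2$.

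If $\|\ell-m\|_2\ge Ka_2$, then Proposition 1 applies with $(a_2,h)$. The remaining $\ell$'s converge uniformly to $\ell_0$, so $h\sigma(\ell^{a_1})\ge\delta$ for large $n$. Proposition 1 applies to them with $(a_1,h)$ if $C^*\ge2K/\rho(g)$. Hence $T\ge2t_\alpha$ with probability $1-o(1)$. Q.E.D.

For the remaining proofs, write $r_n(s)=\max\{r^*(s),r^\circ(s)\}$, where $r^\circ$ is the third term of (1.2) and $r^*$ is the larger of the first two. Then

$$np(r^*)(r^*)^{2+d/(2s)}=\lambda_n^{1/2},\qquad\bar n^{-2s/(4s+d)}\le r^*\le\bar n^{-2s/(6s+d)}.\tag{6.8}$$

**Proof of Theorem 3:** With each $\tau\ge r^*$, associate $a=[\tau]$ and $h=[2\tau^{1/s}]$. For large $n$ both are at least $1/n$. By (6.8) and monotonicity of $p$,

$$np(a)a^2\ge\lambda_n^{1/2}h^{-d/2},\qquad np(a)a^2\ge\bar n^{d/(6s+d)},\qquad np(a)h^d\ge\bar n^{(4s-d)/(6s+d)} .$$

Since $s>d/4$, the last two conditions in (6.2) hold for large $n$.

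Choose $K_1\ge K\max(2,4^sL)$ so large that $K_1\tau\le6L+4$ implies $a\le1$ and $h\le1/K$. Every $\ell\in\hat{\mathcal L}$ has $\|\ell-m\|_2\le6L+4$. Thus $\|\ell-m\|_2\ge K_1\tau$ implies that $a,h\in\mathcal H$ and that (6.2)–(6.3) hold.

We use two values, $\tau_1=r_n(s)$ and $\tau_2=\max(\tau_1,\delta^q)$, with associated pairs $(a_1,h_1)$ and $(a_2,h_2)$. Let $C_a\ge K_1$ and $\ell\in\hat{\mathcal L}$. If $\|\ell-m\|_2\ge K_1\tau_2$, then Proposition 1 applies with $(a_2,h_2)$, because $a_2\ge\delta^q$.

Otherwise $C_a\tau_1\le\|\ell-m\|_2<K_1\tau_2$. This forces $\tau_1<\tau_2=\delta^q$, so (1.2) gives

$$(\delta/b)^s\le\tau_1<K_1/C_a .$$

Also,

$$\|\ell^{a_1}-\ell_m\|_2\le\|\ell^{a_1}-m\|_2\le(K_1+1)\delta .$$

It follows that $\sigma(\ell^{a_1})\ge b-C(K_1+1)\delta\ge b/2$ if $C_a$ is large. Since $h_1\ge2\delta/b$, condition (6.4) holds, and Proposition 1 applies with $(a_1,h_1)$.

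Hence $T\ge2t_\alpha$ with probability $1-o(1)$. Q.E.D.

### 6.5 Proof of Theorem 4

Call a smooth function $\chi$ *$\eta$-close* if $\chi(0)=0$ and the derivatives of $\chi(u)-u$ of orders $1,\dots,q$ are bounded by $\eta$.

**Lemma 5:** *If $\chi$ is $\eta$-close and $\eta$ is small enough, then $\Phi\circ\chi$ and $\Phi\circ\chi^{-1}$ are distribution functions with median zero that satisfy Assumptions 2 and 3.*

**Proof:** The function $\chi$ is an increasing bijection of the real line, and its inverse is $C\eta$-close. By the chain rule, the derivatives in Assumption 2 are at most $\max_k\sup|\Phi^{(k)}|+C\eta\le C_F$. Both $|\chi(u)|$ and $|\chi^{-1}(u)|$ are at least $|u|/2$. By concavity, $\Phi(u/2)-1/2\ge\min(u,1)/6$ for $u\ge0$. Q.E.D.

Define

$$J=\max(1,\lceil b/\delta\rceil),\qquad\ell_0(x)=J\delta x_1+\delta/4 .$$

Then $b\le\sigma(\ell_0)\le b+\delta$ and $\|\ell_0\|_\infty\le3$. Let $P_0$ be the model with $m=\ell_0$ and $N(0,1)$ errors. All designs below are uniform, and $\eta>0$ is a sufficiently small constant.

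*Step 1: departures that are not identified.* Let $A=\eta\min(\delta^q,J^{-s})$, so that $A\ge\eta2^{-s}r^\circ(s)$. The function

$$\chi(u)=u+A\sin(2\pi u/\delta)$$

is odd and $C\eta$-close. It satisfies $\chi(j\delta-u)=j\delta-\chi(u)$ for every integer $j$. Take

$$m(x)=\chi[\ell_0(x)]=\ell_0(x)+A\cos(2\pi Jx_1),\qquad F_i=\Phi\circ\chi^{-1}.$$

Then $\ell_m=\ell_0$, $\rho(m)=A/\sqrt2$, and $\|m-\ell_0\|_{H,s}\le CAJ^s\le L$. At each cut point,

$$F_i[j\delta-m(x)]=\Phi[j\delta-\ell_0(x)].$$

So this member of $B(s,b,c\eta r^\circ(s))$ generates the same distribution of the data as $P_0$.

This settles part (ii) for every $n$ at which $r^\circ(s)\ge r^*(s)$ for some $s\in[s_1,s_2]$. Assume from now on that $r^*(s)>r^\circ(s)$ throughout the interval.

*Step 2: departures that are visible only near the crossings.* Write $r=r^*(s)$, $p=p(r)$ and $h=[r^{1/s}]$. Fix a non-zero, infinitely differentiable function $\psi$ that is supported inside the unit cube, is bounded by 1, and is orthogonal to $\mathcal L$. For signs $\omega=(\omega_Q)$, define

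$$g(x)=\eta r\sum_{Q\in\mathcal Q_h}\omega_Q\,\psi[(x-x_Q)/h],\qquad m=\ell_0+g,$$

where $x_Q$ is the lower corner of $Q$. Then $\ell_m=\ell_0$, $\rho(m)=\eta r\|\psi\|_2$, and $\|g\|_{H,s}\le C\eta\le L$. Let

$$U=\{x:\ \operatorname{dist}[\ell_0(x),\delta\mathbb Z]\le p\delta/2\}.$$

If $p<1$, then $r^\circ<r<\delta^q$, and so $h>\delta/b\ge1/J$. By (F) in this case, and trivially if $p=1$,

$$\operatorname{vol}(U\cap Q)\le2ph^d\qquad\text{for all }Q\in\mathcal Q_h.\tag{6.9}$$

At $x\in U$, let the error be $N(0,1)$. If $x\notin U$, then $p=r/\delta^q$ and $|g(x)|\le\eta r\le p\delta/4$. Hence $m(x)$ is at least $p\delta/4$ from every cut point, and $|\sin[\pi m(x)/\delta]|\ge p/2$. At such an $x$, give the error the distribution function $\Phi\circ\chi_x$, where

$$\chi_x(u)=u+g(x)\left\{1-\frac{\sin[\pi(m(x)+u)/\delta]}{\sin[\pi m(x)/\delta]}\right\}.$$

We have $\chi_x(0)=0$. For $1\le k\le q$, the $k$'th derivative of $\chi_x(u)-u$ is bounded by

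$$(2\eta r/p)(\pi/\delta)^k\le2\pi^q\eta .$$

By Lemma 5, the model belongs to $B(s,b,c\eta r)$. At every cut point,

$$\chi_x[j\delta-m(x)]=j\delta-\ell_0(x).$$

Therefore the data have the same distribution as if they were obtained by rounding

$$Y_i'=\ell_0(X_i)+g(X_i)1(X_i\in U)+e_i,\qquad e_i\sim N(0,1).\tag{6.10}$$

It suffices to bound the power of tests that observe $(X_i,Y_i')$.

*Step 3: the second moment.* We use the mixture method of Ingster (1993), with the additional mixing over smoothness of Spokoiny (1996). Let $G_s$ be the likelihood ratio of (6.10) with respect to $P_0$, averaged over independent symmetric signs.

Take $s\le s'$, and use primes for quantities that belong to $s'$. From the formula for $r^*$, we have $r'\le r$ and $h\le h'$. The Gaussian likelihood and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give

$$E_0G_sG_{s'}=E_{\omega,\omega'}\left\{\int\exp(gg'1_{U\cap U'})\right\}^n\le E_{\omega,\omega'}\exp\left\{n\int_{U\cap U'}gg'+n\int_U(gg')^2\right\},$$

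where $\omega$ and $\omega'$ are independent. By (6.8)–(6.9), the second term in the exponent is at most

$$2npr^4=2\lambda_n^{1/2}r^{(4s-d)/(2s)}\le2\lambda_n^{1/2}\,\bar n^{-(4s_1-d)/(6s_1+d)}=o(1).$$

Given $\omega'$, the first term has the form $\sum_{Q\in\mathcal Q_h}\omega_Q\zeta_Q$ with $|\zeta_Q|\le2\eta^2nph^drr'$. By (6.8), $n^2p^2r^4h^d\le2^d\lambda_n$. Using $\cosh u\le e^{u^2/2}$, we obtain

$$E_0G_sG_{s'}\le\exp\left\{2^{d+1}\eta^4\lambda_n(r'/r)^2+o(1)\right\}.\tag{6.11}$$

Let $\bar G$ be the average of $G_s$ over $k_n=\lceil(\log n)^{1/2}\rceil$ equally spaced points spanning $[s_1,s_2]$. For two such points $s<s'$, the formula for $r^*$ and $\delta\le1$ give

$$r'/r\le\bar n^{-c(s'-s)}\le\exp[-c(\log n)^{1/2}].$$

So the right-hand side of (6.11) is $1+o(1)$ for distinct points. If $2^{d+1}\eta^4\le1/4$, then

$$E_0(\bar G-1)^2\le2(\log n)^{1/4}/k_n+o(1)=o(1).$$

The average power over these alternatives is

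$$E_0\phi_n\bar G\le E_0\phi_n+[E_0(\bar G-1)^2]^{1/2}.$$

This proves (ii).

For (i), repeat Steps 1–3 for the single value $s$, with $n$ in place of $\bar n$ and 1 in place of $\lambda_n$. Then (6.11) gives

$$E_0(G_s-1)^2\le\exp(2^{d+1}\eta^4)-1+o(1).$$

This is eventually less than $\nu^2$ if $\eta$ is small. Q.E.D.

### 6.6 Proof of Theorem 5

Set $p(a)=a$ and $r^*=\bar n^{-2s/(6s+d)}$, so that (6.8) holds. Lemma 2 applies without change, and $E_XD_i=F_i[W_i-m(X_i)]$.

*Size.* If $\ell=m$, then $W_i>m(X_i)$ on $I_Q^+$ and $W_i<m(X_i)$ on $I_Q^-$. Hence $\mu_Q^+\ge0\ge\mu_Q^-$, and the bound follows as in Section 6.2.

*Power.* For $\|\ell\|_\infty\le L$, the windows that define $I_Q^\pm$ lie in $[-L-3,L+3]$. By Assumption 4′, $|I_Q^\pm|$ is binomial with mean between $cnah^d$ and $Cnah^d$. So (6.5) holds without condition (6.4).

Inequality (6.6) holds for $D_i-1/2$, because $|W_i-\ell^a(X_i)|\le2a$ on $I_Q^\pm$. Steps 2 and 3 of the proof of Proposition 1 are then unchanged. Apply the proposition with the pair associated with $\tau=r^*$ in the proof of Theorem 3, and take $C_a\ge K_1$.

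*Lower bounds.* Assumption 4′ forces $C_X\ge2L+6$, so the uniform design is admissible. Take $\ell_0=0$, $m=g$ as in Step 2 of Section 6.5, and $U=\{(x,w):|w|\le r\}$. On $U$, let the error be $N(0,1)$. Off $U$, give it the distribution function $\Phi\circ\chi_{x,w}$, where

$$\chi_{x,w}(u)=\frac{uw}{w-g(x)} .$$

This function is $2\eta$-close and satisfies $\chi_{x,w}[w-g(x)]=w$. Hence $D_i$ is distributed as

$$1[g(X_i)1_U(X_i,W_i)+e_i\le W_i],\qquad e_i\sim N(0,1).$$

The design probability of $U\cap\{x\in Q\}$ is at most $2rh^d$, which replaces (6.9). Step 3 of Section 6.5 now applies with integrals taken against the design distribution. Q.E.D.
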